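# A representer theorem without a sample

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Coefficient based regularization; Universal hypothesis; Representer theorem; Sparsity; Prevalence

## Abstract

The error analysis of $\ell^1$ coefficient based regularization uses a minimizer $f_\lambda$ of the regularized expected risk over all absolutely summable kernel expansions. The expected risk involves infinitely many data, so the usual representer theorems do not apply, and $f_\lambda$ may even fail to exist. We prove that for almost every distribution it exists and is a *finite* kernel expansion. This holds for every convex regression loss and every input distribution on a compact subset of $\mathbb R^n$, for Mercer kernels with modulus of continuity $O((\log\frac1\delta)^{-a})$, $a>1$, and for general kernels of class $C^s$, $s>n/2$. Neither threshold can be lowered, even for mere existence. The proof rests on an exact identity for the number of nonzero coefficients. The identity also shows that, after a small random continuous shift of the outputs, the expected number of terms used by the learning algorithm is bounded independently of the sample size.

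## 1. Introduction

Coefficient based regularization learns a function by penalizing the coefficients of a kernel expansion. Let $(X,d)$ be a compact metric space and $K:X\times X\to\mathbb R$ a continuous kernel, not necessarily symmetric. Let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal $\rho_X$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from it. We consider losses $\psi(y-f(x))$ with $\psi:\mathbb R\to\mathbb R_+$ convex, such as the least square, pinball and $\varepsilon$-insensitive losses. The expected and empirical risks are
$$\mathcal E(f)=\int\psi(y-f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\psi(y_i-f(x_i)).$$
For $\lambda>0$ the algorithm solves
$$\min_{\alpha\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}\Big(\sum_{i=1}^m\alpha_iK(x_i,\cdot)\Big)+\lambda\sum_{i=1}^m|\alpha_i|\Big\}.\tag{1.1}$$

The hypothesis space of (1.1) changes with the sample. To analyze the scheme, Wu and Zhou [1] introduced a universal hypothesis, the Banach space $\mathcal F_K$ of all functions
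$$f=\sum_{i=1}^\infty\alpha_iK(t_i,\cdot),\qquad t_i\in X,\quad\sum_{i=1}^\infty|\alpha_i|<\infty.\tag{1.2}$$
The norm $\|f\|$ is the infimum of $\sum|\alpha_i|$ over all such expansions of $f$. Their error decomposition, developed further in [2,3], compares the output of (1.1) with
$$f_\lambda\in\arg\min_{f\in\mathcal F_K}\{\mathcal E(f)+\lambda\|f\|\}.\tag{1.3}$$
They left the existence of $f_\lambda$ open and pointed to the lack of a representer theorem in $\mathcal F_K$.

In this paper we ask for more than existence. *Is $f_\lambda$ typically a finite sum, although there is no finite sample to make it so?* Two examples indicate the answer.

**Example 1.** Let $K$ be a Gaussian kernel on the unit ball of $\mathbb R^n$, $n\ge2$, with $\rho_X$ uniform and $\psi(v)=v^2$. For each $\lambda$ there is a real analytic regression function for which $f_\lambda$ does not exist (Proposition 2). For almost every continuous regression function, however, $f_\lambda$ is a finite sum of Gaussians (Corollary 9).

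**Example 2.** Let $K(t,x)=\exp\{-|t-x|^\beta\}$, $0<\beta\le2$, on a compact set $X\subset\mathbb R^n$, and let $\psi(v)=v^2$. Take any data with $|y_i|\le M$. Replace $y_i$ by $y_i+\tau g(x_i)$, where $0<\tau\le1$ and $g$ is a centered Gaussian process with covariance $K$. Then the sparsest solution of (1.1) has at most $C/(\lambda\tau)$ nonzero coefficients in expectation. The constant $C$ depends only on $K$, $X$ and $M$, and not on $m$ (Theorem 8).

Representer theorems for $\ell^1$ and total variation penalties have a long history; see [4–8]. They bound the number of terms by the number of linear measurements, which for (1.3) is in general infinite. With infinitely many measurements, the finiteness results known to us are of two kinds. In one dimension, analyticity forces the optimal centers to be isolated, an argument familiar from Smith's work on channel capacity [9]. Near a target which is already a finite expansion, finiteness persists if a dual certificate is nondegenerate [10]. Elsewhere finiteness is taken as a hypothesis, as in [11]. We need no analyticity, no sparse target and no condition on a certificate.

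Our method is closest to work on least square estimation in Gaussian white noise. There, degrees of freedom count the nonzero coefficients of the lasso [12] and the dimension of the face on which a shape restricted estimator lies [13]. As far as we know, the geometric study of such estimators over infinite dimensional convex sets goes back to Tsirelson [14]. Splitting a Gaussian integral according to faces is the idea behind the formulas in [15,16], and we borrow it. White noise is not a function, however, so it does not define a distribution $\rho$. We perturb by continuous functions and allow any convex loss, for which the estimator is no longer a projection. The perturbation must then be matched to the kernel, and this leads to the two regularity thresholds.

Section 2 makes the phrase "almost every distribution" precise. Section 3 proves the identity for the number of coefficients, and Section 4 derives the representer theorem. Section 5 shows that both thresholds are sharp and that "almost every" cannot be understood in the sense of Baire category.

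## 2. Exceptional and typical distributions

### 2.1. Relaxation to measures

For a finite signed measure $\nu$ on $X$, denote its total variation by $\|\nu\|_1$. Put
$$f_\nu=\int K(t,\cdot)\,d\nu(t),\qquad L_Kr(t)=\int K(t,x)r(x)\,d\rho_X(x).$$
For the least square loss, $\mathcal E(f)$ equals $\|f-f_\rho\|^2_{L^2(\rho_X)}$ up to a constant, where $f_\rho$ is the regression function. The next lemma is standard (compare [10,17]). We use it only for counterexamples.

**Lemma 1.** *Let $\psi(v)=v^2$ and let $\rho_X$ have support $X$.*

(a) *The functional $\mathcal E(f_\nu)+\lambda\|\nu\|_1$ has a minimizer, and all minimizers give the same function $f_\nu$. If $f_\lambda$ exists, it equals this function.*

(b) *A measure $\nu$ is a minimizer if and only if $\eta=2L_K(f_\rho-f_\nu)$ satisfies $|\eta|\le\lambda$ on $X$ and $\eta=\pm\lambda$ on the support of $\nu^\pm$.*

**Proof.** Bounded weak\* convergence of measures implies uniform convergence of the functions $f_\nu$. So a minimizer exists by compactness, and $f_\nu$ is unique by strict convexity. Every measure is a weak\* limit of finitely supported measures of no larger norm, so the minimum equals the infimum in (1.3). If $f_\lambda$ exists, take expansions of it with $\sum|\alpha_i|\to\|f_\lambda\|$. A weak\* limit point of the corresponding measures is a minimizer representing $f_\lambda$. This proves (a).

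By convexity, $\nu$ is a minimizer if and only if $\int\eta\,d(\nu'-\nu)\le\lambda(\|\nu'\|_1-\|\nu\|_1)$ for all $\nu'$. This means that $\|\eta\|_\infty\le\lambda$ and $\int\eta\,d\nu=\lambda\|\nu\|_1$, which is (b). ■

Symmetry gives a quick negative answer to the existence question. The same mechanism produces capacity achieving distributions on circles [18].

**Proposition 2.** *In the setting of Example 1, for every $\lambda>0$ there is a real analytic $f_\rho$ for which $f_\lambda$ does not exist.*

**Proof.** For the Gaussian kernel the map $\nu\mapsto f_\nu|_X$ is injective, by analytic continuation and the Fourier transform. Let $r(x)=c_1(|x|^2-c_0)$ with $c_1\neq0$, and choose $c_0$ so that $L_Kr(0)=0$. The function $L_Kr$ is radial and not identically zero. So we can choose $c_1$ such that $2|L_Kr|\le\lambda$ on $X$ and $2L_Kr=\lambda$ on a sphere of positive radius.

Let $\nu$ be the uniform probability on that sphere and put $f_\rho=f_\nu+r$. By Lemma 1(b), $\nu$ is a minimizer. It has no atoms, so $f_\nu\notin\mathcal F_K$ by injectivity. Lemma 1(a) gives the conclusion. ■

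### 2.2. Almost every distribution

For $g\in C(X)$, let $\rho^g$ be the law of $(x,y+g(x))$ when $(x,y)$ has law $\rho$. This shifts the regression function by $g$ and keeps the marginal and the noise. The expected risk of $f$ under $\rho^g$ is $\mathcal E(f-g)$. We measure sets of shifts in the usual way [19,20].

**Definition 3.** A subset of $C(X)$ is *shy* if it is contained in a Borel set $S$ for which some Borel probability measure $\mu$ satisfies $\mu(S-F)=0$ for all $F\in C(X)$. A property holds for *almost every* $g$ if it fails only on a shy set.

To treat (1.1) and (1.3) together, let $T\subseteq X$ be closed and nonempty. Consider the minimization of
$$\mathcal E\Big(\sum_i\alpha_iK(t_i,\cdot)\Big)+\lambda\sum_i|\alpha_i|\tag{2.1}$$
over all expansions (1.2) with centers $t_i\in T$. Let $N(\rho,\lambda,T)$ be the least number of terms in a minimizer, and set it to $\infty$ if there is no finite minimizer.

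If $N(\rho,\lambda,X)<\infty$, then (1.3) has a solution which is a finite expansion. If $\rho$ is the empirical measure and $T=\{x_1,\dots,x_m\}$, then $N$ is the number of nonzero coefficients in the sparsest solution of (1.1).

Comparison with the zero expansion shows that every minimizer for $\rho^g$ satisfies
$$\sum_i|\alpha_i|\le\mathcal E(-g)/\lambda.\tag{2.2}$$
Hence minimizers with $k$ terms have convergent subsequences of centers and coefficients. It follows that $\{(g,\lambda):N(\rho^g,\lambda,T)\le k\}$ is closed in $C(X)\times(0,\infty)$, so $N$ is Borel measurable. In the empirical case the same argument gives joint measurability in the sample.

### 2.3. Gaussian pairs

**Definition 4.** A *Gaussian pair* for $K$ is a pair $(h,g)$ of centered, jointly Gaussian processes on $X$ with continuous paths such that
$$\mathrm E\,h(t)g(x)=K(t,x),\qquad t,x\in X.$$

If $(h,g)$ is a Gaussian pair, so is $(h/\tau,\tau g)$ for every $\tau>0$. As in [1], let
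$$\omega_K(\delta)=\sup_{x\in X}\ \sup_{d(t,t')\le\delta}|K(t,x)-K(t',x)|.$$
For $X\subset\mathbb R^n$, we say that $K$ is of class $C^s$ if it is the restriction of a compactly supported function in the Hölder space $C^s(\mathbb R^{2n})$.

**Proposition 5.** *Let $X\subset\mathbb R^n$ be compact. Then $K$ has a Gaussian pair in each of the following cases:*

(i) *$K$ is a Mercer kernel and $\omega_K(\delta)=O((\log\frac1\delta)^{-a})$ for some $a>1$;*

(ii) *$K$ is of class $C^s$ for some $s>n/2$.*

**Proof.** We use Dudley's theorem [21]. Let $\mathcal N(\varepsilon)$ be the covering number of the index set of a centered Gaussian process in its canonical $L^2$ metric. If $\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon<\infty$, the process has a version which is uniformly continuous in that metric.

In case (i), let $h=g$ have covariance $K$. Then $\mathrm E(g(x)-g(x'))^2\le2\omega_K(|x-x'|)$. So $\log\mathcal N(\varepsilon)=O(\varepsilon^{-2/a})$, and the integral converges.

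In case (ii), fix $n/2<r<r'<s$. The map $x\mapsto K(\cdot,x)$ is bounded into the Sobolev space $H^{r'}(\mathbb R^n)$ and Hölder continuous into $L^2(\mathbb R^n)$. By interpolation it is Hölder continuous into $H^r$. Let $R_t\in H^r$ represent evaluation at $t$. By the Sobolev embedding, $t\mapsto R_t$ is Hölder continuous too. With $\xi$ an isonormal Gaussian process on $H^r$, put
$$h(t)=\xi(R_t),\qquad g(x)=\xi(K(\cdot,x)).$$
Both have continuous versions, and $\mathrm E\,h(t)g(x)=\langle R_t,K(\cdot,x)\rangle_{H^r}=K(t,x)$. ■

## 3. Counting coefficients with finitely many centers

In this section $T$ is finite. For $\alpha\in\mathbb R^T$ write $f_\alpha=\sum_{t\in T}\alpha_tK(t,\cdot)$. Let $\|\alpha\|_0$ be the number of nonzero entries and $\operatorname{sgn}\alpha\in\{-1,0,1\}^T$ the vector of signs. For $g\in C(X)$ the function
$$J_g(\alpha)=\mathcal E(f_\alpha-g)+\lambda\|\alpha\|_1$$
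is convex and coercive, so its minimizers form a nonempty compact convex set. Order $T$, and let $\alpha(g)$ be the lexicographically smallest minimizer. The map $g\mapsto\alpha(g)$ is Borel, by the measurable maximum theorem applied to one coordinate after another.

The first observation is that the solution can be moved freely within its orthant by shifting the outputs.

**Lemma 6.** *If $\operatorname{sgn}\alpha'=\operatorname{sgn}\alpha(g)$, then $\alpha\big(g+f_{\alpha'-\alpha(g)}\big)=\alpha'$.*

**Proof.** Write $\alpha=\alpha(g)$ and $g'=g+f_{\alpha'-\alpha}$. For every $\beta\in\mathbb R^T$ we have $f_{\alpha'+\beta}-g'=f_{\alpha+\beta}-g$. Since the signs agree, for small $\beta$ we also have $\|\alpha'+\beta\|_1-\|\alpha'\|_1=\|\alpha+\beta\|_1-\|\alpha\|_1$. Therefore
$$J_{g'}(\alpha'+\beta)-J_{g'}(\alpha')=J_g(\alpha+\beta)-J_g(\alpha)\quad\text{for all small }\beta.\tag{3.1}$$
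So $\alpha'$ is a local minimizer of $J_{g'}$, and by convexity a global one.

Suppose $\alpha'+\beta$ were a lexicographically smaller minimizer. By convexity we may take $\beta$ small. Then (3.1) makes $\alpha+\beta$ a minimizer of $J_g$ which is lexicographically smaller than $\alpha$, a contradiction. ■

For a Gaussian pair we can compute the effect of this shift on the underlying measure.

**Proposition 7.** *Let $(h,g)$ be a Gaussian pair for $K$, let $\Sigma=(\mathrm E\,h(t)h(t'))_{t,t'\in T}$, and write $\alpha=\alpha(g)$. For every $u>-1$,*
$$\mathrm E\Big[(1+u)^{\|\alpha\|_0}\exp\Big\{-u\sum_{t\in T}\alpha_th(t)-\frac{u^2}2\alpha^\top\Sigma\alpha\Big\}\Big]=1.\tag{3.2}$$

**Proof.** Denote the random variable in brackets by $Z$. It suffices to show, for each sign vector $e$, that
$$\mathrm E[Z;\ \operatorname{sgn}\alpha=e]=\mathrm P\{\operatorname{sgn}\alpha=e\}.\tag{3.3}$$
This is clear for $e=0$. Otherwise let $A$ be the support of $e$ and $O\subset\mathbb R^A$ the open orthant with signs $e$. Let $\Sigma_A$ be the covariance matrix of $h_A=(h(t))_{t\in A}$. We regard $\mathbb R^A$ as a subspace of $\mathbb R^T$.

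Suppose first that $\Sigma_A$ is singular. Then $\beta^\top h_A=0$ almost surely for some nonzero $\beta\in\mathbb R^A$, and so $f_\beta(x)=\mathrm E[\beta^\top h_A\,g(x)]=0$ for all $x$. If $\operatorname{sgn}\alpha(g)=e$, Lemma 6 gives $\alpha(g)=\alpha(g)+\varepsilon\beta$ for small $\varepsilon$, which is impossible. So both sides of (3.3) vanish.

Now let $\Sigma_A$ be invertible, and put
$$\gamma=\Sigma_A^{-1}h_A,\qquad g_0=g-f_\gamma.$$
By Definition 4, $\mathrm E\,h(t)g_0(x)=K(t,x)-K(t,x)=0$ for $t\in A$ and $x\in X$. Hence $g_0$ is independent of $\gamma$. The density $\varphi$ of $\gamma$ is proportional to $\exp\{-\frac12\gamma^\top\Sigma_A\gamma\}$. Condition on $g_0$ and consider
$$\Gamma=\{\gamma\in\mathbb R^A:\operatorname{sgn}\alpha(g_0+f_\gamma)=e\}.$$
If $\Gamma$ is empty, both sides of (3.3) vanish conditionally. Otherwise take $\gamma_1\in\Gamma$ and put $c=\gamma_1-\alpha(g_0+f_{\gamma_1})$. By Lemma 6,
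$$\alpha(g_0+f_{c+v})=v\qquad\text{for all }v\in O.\tag{3.4}$$
Any two translates of $O$ intersect, so (3.4) holds for at most one $c$. Thus $c$ does not depend on $\gamma_1$, and $\Gamma=c+O$.

At $\gamma=c+v$ we have $\alpha=v$ and $h_A=\Sigma_A(c+v)$. Consequently
$$Z=(1+u)^{|A|}\,\frac{\varphi(c+(1+u)v)}{\varphi(c+v)}.$$
Since $O$ is invariant under dilations,
$$\int_\Gamma Z\varphi(\gamma)\,d\gamma=(1+u)^{|A|}\int_O\varphi(c+(1+u)v)\,dv=\int_O\varphi(c+v)\,dv=\int_\Gamma\varphi(\gamma)\,d\gamma.$$
Integrating over $g_0$ proves (3.3). ■

The loss, the distribution and the size of $T$ enter (3.2) only through $\alpha$. This allows us to pass to infinitely many centers.

## 4. The representer theorem

### 4.1. Finiteness of the minimizer

Our main result is the following.

**Theorem 8.** *Let $(h,g)$ be a Gaussian pair for $K$ and $\sigma^2=\max_t\mathrm E\,h(t)^2$. Let $\rho$ be any distribution on $X\times[-M,M]$, let $T\subseteq X$ be closed and nonempty, and let $\lambda>0$. Then $N=N(\rho^g,\lambda,T)$ is finite almost surely.*

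*More precisely, for $H>0$ put*
$$G_H=\{\|g\|_\infty\le H,\ \|h\|_\infty\le H\},\qquad B=\frac1\lambda\max_{|v|\le M+H}\psi(v).$$
*Then for every $u>0$,*
$$\mathrm E\big[(1+u)^N;\ G_H\big]\le\exp\Big\{uBH+\frac12u^2B^2\sigma^2\Big\}.\tag{4.1}$$
*If $\psi$ has at most polynomial growth, then also*
$$\mathrm E\,N\le\frac1\lambda\,\mathrm E\big[\|h\|_\infty\,\mathcal E(-g)\big].\tag{4.2}$$

**Proof.** First let $T$ be finite. We prove both bounds with $\|\alpha(g)\|_0$ in place of $N$. On $G_H$, (2.2) gives $\|\alpha\|_1\le B$. Hence $\sum_t\alpha_th(t)\le BH$ and $\alpha^\top\Sigma\alpha\le B^2\sigma^2$, and (4.1) follows from (3.2).

If $\psi$ has polynomial growth, then $\|\alpha\|_1$ has all moments, by (2.2) and the integrability of Gaussian suprema. Jensen's inequality applied to (3.2) gives
$$\log(1+u)\,\mathrm E\|\alpha\|_0\le u\,\mathrm E\big[\|h\|_\infty\|\alpha\|_1\big]+\frac{u^2\sigma^2}2\,\mathrm E\|\alpha\|_1^2.$$
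Divide by $u$, let $u\downarrow0$ and use (2.2). This yields (4.2).

For general $T$, choose finite sets $T_1\subseteq T_2\subseteq\cdots$ whose union is dense in $T$. Let $\alpha^{(j)}(g)$ be the minimizer of Section 3 for $T_j$. We claim that for every $g\in C(X)$,
$$N(\rho^g,\lambda,T)\le\liminf_{j\to\infty}\|\alpha^{(j)}(g)\|_0.\tag{4.3}$$

An expansion with centers in $T$ can be truncated, and its centers moved into $\bigcup_jT_j$, with an arbitrarily small uniform error and no increase of $\sum|\alpha_i|$. So for the distribution $\rho^g$, the minimum of (2.1) over $T_j$ converges to the infimum over $T$.

Suppose the right side of (4.3) equals $k<\infty$. Along a subsequence the minimizers have exactly $k$ terms. By (2.2) and the compactness of $T$, their centers and coefficients converge along a further subsequence. The limit has at most $k$ terms, and by continuity it attains the infimum over $T$. This proves (4.3).

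Fatou's lemma now gives (4.1) and (4.2). By (4.1), $N$ is almost surely finite on $G_H$, and $\mathrm P(G_H)\to1$ as $H\to\infty$. ■

Taking $u=\sqrt k$ in (4.1) shows that $\mathrm P(\{N\ge k\}\cap G_H)\le(C/k)^{k/2}$, where $C$ depends only on $B$, $H$ and $\sigma$. Example 2 is (4.2) for the pair $(g/\tau,\tau g)$.

**Corollary 9.** *Suppose $K$ has a Gaussian pair, as in either case of Proposition 5. Let $\rho$ be any distribution with bounded outputs and let $\lambda>0$. For almost every $g\in C(X)$, problem (1.3) for $\rho^g$ has a solution*
$$f_\lambda=\sum_{i=1}^N\alpha_iK(t_i,\cdot),\qquad N<\infty.$$
*Moreover, for almost every $g$ this holds for Lebesgue almost every $\lambda>0$.*

**Proof.** Let $\mu$ be the law of the second process of the pair, and let $S=\{g:N(\rho^g,\lambda,X)=\infty\}$. For $F\in C(X)$, the distribution $\rho^F$ has bounded outputs and $\rho^{F+g}=(\rho^F)^g$. Theorem 8 applied to $\rho^F$ gives $\mu(S-F)=0$. The second assertion follows in the same way, with Fubini's theorem in $\lambda$. ■

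**Remark 1.** The bound (4.2) is nearly attained. Let $X$ consist of $b$ equally likely points and let $K$ be the identity matrix. Take $h=g$, $y\equiv1$, $\psi(v)=v^2$ and $\lambda=1/b$. Then $\alpha_t\ne0$ exactly when $|1+g(t)|>1/2$. So $\mathrm EN\ge b/2$, while the right side of (4.2) is $O(b\sqrt{\log b})$.

### 4.2. Sparsity of the learning algorithm

Let $N_m$ be the number of nonzero coefficients in the sparsest solution of (1.1), computed from the first $m$ points of an infinite sample with parameter $\lambda_m$. Theorem 8 is uniform in $\rho$ and $T$, so the dependence of the centers on the sample causes no difficulty.

**Corollary 10.** *Let $K$ and $\rho$ be as in Corollary 9, and fix a sequence $\lambda_m\in(0,1]$. For almost every $g\in C(X)$, a sample from $\rho^g$ satisfies with probability one*
$$\liminf_{m\to\infty}\lambda_mN_m<\infty\qquad\text{and}\qquad N_m=O\Big(\log m+\frac{\sqrt{\log m}}{\lambda_m}\Big).$$

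**Proof.** Fix $F\in C(X)$. Draw the points $(x_i,y_i)$ from $\rho^F$, independently of the Gaussian pair. Given $g$, the points $(x_i,y_i+g(x_i))$ form a sample from $\rho^{F+g}$. Condition on the $(x_i,y_i)$ and apply (4.1) to their empirical measure, with $T=\{x_1,\dots,x_m\}$. Since $\log(1+u)\ge u/2$ on $(0,1]$,
$$\mathrm E\big[e^{uN_m/2};\ G_H\big]\le\exp\big\{C(u/\lambda_m+u^2/\lambda_m^2)\big\},\qquad0<u\le1,$$
where $C$ does not depend on $m$ or $u$.

The choice $u=\lambda_m$ and Fatou's lemma give the first assertion almost surely on $G_H$. For the second, take $u=\min\{1,\lambda_m\sqrt{\log m}\}$. The right side is then at most $m^{C'}$ for $m\ge2$. By Markov's inequality,
$$\mathrm P\big(G_H\cap\{uN_m\ge2(C'+2)\log m\}\big)\le m^{-2},$$
and the Borel–Cantelli lemma applies. Now let $H\to\infty$ and use Fubini's theorem. Since $F$ was arbitrary, the exceptional set is shy. ■

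**Remark 2.** The exceptional set cannot be omitted. Take $y=f_\rho(x)$ as in Proposition 2 and $\lambda_m=\lambda$. Almost surely the inputs are dense in $X$ and $\mathcal E_{\mathbf z}\to\mathcal E$ uniformly on compact subsets of $C(X)$. A bounded subsequence of $N_m$ would therefore produce a finite solution of (1.3), as in the proof of (4.3). Hence $N_m\to\infty$ almost surely.

## 5. Sharpness of the regularity conditions

In this section $\psi(v)=v^2$. We show that below either threshold of Proposition 5, even the existence of $f_\lambda$ can fail on a set of regression functions which is not shy.

### 5.1. Three kernels

Fix $n\ge1$. For $j\ge1$ let
$$d_j=4^{j!},\qquad D_j=\{0,\dots,d_j-1\}^n,\qquad b_j=d_j^n,\qquad\delta_j=\frac{\delta_{j-1}}{2d_j},\quad\delta_0=1.$$
Let $X=\prod_jD_j$, with the uniform product measure $\rho_X$. From now on $x_j$ denotes the $j$th coordinate of $x\in X$. We identify $X$ with a compact subset of $[0,1]^n$ through $x\mapsto\sum_j2\delta_jx_j$. Fixing the first $j$ coordinates confines $x$ to a cube of side $\delta_j$, and different such cubes are at distance at least $\delta_j$. Note that $\log(1/\delta_j)=(1+o(1))\log d_j$.

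Our kernels have the form
$$K(t,x)=\sum_{j=1}^\infty\kappa_jW_j(t_j,x_j),\tag{5.1}$$
where $\kappa_j>0$ and $W_j$ is a symmetric matrix indexed by $D_j$. Let $Q$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. We make three choices.

| Kernel | $W_j$ | $\kappa_j$ |
|---|---|---|
| $K^{(1)}$ | $I$ | $1/(j-1)!$ |
| $K^{(2)}$ | $Q^{\otimes(n\cdot j!)}$ | $j\,b_j^{-1/2}$ |
| $K^{(3)}$ | $I$ | $\delta_j^{\,j}$ |

In each case the entries of $W_j$ are bounded by $1$ in absolute value, and
$$W_j\mathbf 1=\theta_j\mathbf 1,\qquad W_j^2=\theta_j^2I.\tag{5.2}$$
Here $\theta_j=\sqrt{b_j}$ for $K^{(2)}$, and $\theta_j=1$ otherwise.

The kernels $K^{(1)}$ and $K^{(3)}$ are Mercer kernels. For $\delta_{j+1}\le\delta<\delta_j$ we have
$$\omega_{K^{(1)}}(\delta)\le\sum_{i>j}\kappa_i\le\frac2{j!},\qquad\log\frac1\delta=O((j+1)!).$$
Hence $\omega_{K^{(1)}}(\delta)=O((\log\frac1\delta)^{-a})$ for every $a<1$.

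Using rescaled cutoff functions with disjoint supports around the cubes of level $j$, we can extend $W_j(t_j,x_j)$ to a smooth function on $\mathbb R^{2n}$ with $C^s$ norm $O(\delta_j^{-s})$. So (5.1) is of class $C^s$ whenever $\sum_j\kappa_j\delta_j^{-s}<\infty$. Thus $K^{(2)}$ is of class $C^s$ for every $s<n/2$, and $K^{(3)}$ is of class $C^\infty$.

### 5.2. A criterion for nonexistence

For $f\in C(X)$ let $\bar f=\int f\,d\rho_X$. Let $P_jf\in\mathbb R^{D_j}$ be the vector of conditional means of $f$ given $x_j$, and put $U_jf=W_j^{-1}P_jf$.

**Definition 11.** A vector $v\in\mathbb R^{D_j}$ is *$p$-flat* if its $p$ largest entries lie in an interval of length less than $\kappa_j/p$, the same is true of its $p$ smallest entries, and $\max v-\min v>\kappa_j$. We put
$$\mathcal B_p=\{f\in C(X):U_jf\text{ is }p\text{-flat for some }j\ge p\},\qquad\mathcal B=\bigcap_{p\ge1}\mathcal B_p.$$

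The sets $\mathcal B_p$ are open, decrease with $p$, and are invariant under adding constants. Flatness forces an optimal measure to spread its mass.

**Lemma 12.** *Let $K$ be one of the three kernels. If $f_\rho\in\mathcal B$ and $0<\lambda<2\|L_Kf_\rho\|_\infty$, then $f_\lambda$ does not exist.*

**Proof.** For a measure $\nu$, let $\nu_j\in\mathbb R^{D_j}$ be its $j$th marginal. Then $f_\nu(x)=\sum_j\kappa_j(W_j\nu_j)(x_j)$, and (5.2) gives
$$\overline{f_\nu}=\nu(X)\sum_i\frac{\kappa_i\theta_i}{b_i},\qquad P_jf_\nu=\kappa_jW_j\nu_j+\nu(X)\sum_{i\ne j}\frac{\kappa_i\theta_i}{b_i}\,\mathbf 1.\tag{5.3}$$
So $f_\nu$ determines $\nu(X)$ and all the marginals $\nu_j$.

Let $\nu$ be a minimizer as in Lemma 1. By part (b) of that lemma and the assumption on $\lambda$, we have $\nu\ne0$. The function $\eta$ is a sum of functions of single coordinates:
$$\eta(t)=\sum_j\frac{2\kappa_j\theta_j^2}{b_j}\,\big(U_j(f_\rho-f_\nu)\big)(t_j).$$
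By (5.3), $U_j(f_\rho-f_\nu)$ differs by a constant vector from
$$v_j=U_jf_\rho-\kappa_j\nu_j.$$
Every $t$ in the support of $\nu^+$ maximizes $\eta$, so $t_j$ maximizes $v_j$. In the same way, $t_j$ minimizes $v_j$ for every $t$ in the support of $\nu^-$.

Fix $p>2(\|\nu\|_1+1)$ and a level $j$ at which $U_jf_\rho$ is $p$-flat. If $\nu_j(c)>0$, then $c$ maximizes $v_j$. So for each of the $p$ indices $c'$ carrying the largest entries of $U_jf_\rho$,
$$\kappa_j\big(\nu_j(c')-\nu_j(c)\big)\ge U_jf_\rho(c')-U_jf_\rho(c)>-\kappa_j/p.$$
Summing over $c'$ gives $p\,\nu_j(c)\le\|\nu\|_1+1$. Negative entries are treated symmetrically. Thus
$$\|\nu_j\|_\infty\le\frac{\|\nu\|_1+1}p<\frac12.\tag{5.4}$$
The oscillation of $U_jf_\rho$ exceeds $\kappa_j$, so (5.4) shows that $v_j$ is not constant. Its maximizers and minimizers are then disjoint. Hence the marginals of $\nu^+$ and $\nu^-$ do not cancel, and $\|\nu_j\|_1=\|\nu\|_1$.

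Suppose $f_\lambda$ exists. By Lemma 1(a), $f_\nu$ has an expansion (1.2). By (5.3), $\nu_j$ is also the $j$th marginal of the corresponding atomic measure. Separating the at most $k$ indices occupied by the first $k$ centers, we obtain
$$\|\nu\|_1=\|\nu_j\|_1\le k\,\frac{\|\nu\|_1+1}p+\sum_{i>k}|\alpha_i|.$$
Let $p\to\infty$ and then $k\to\infty$. This gives $\nu=0$, a contradiction. ■

### 5.3. The size of the exceptional set

We now produce flat vectors by a small random perturbation whose law does not depend on the function being perturbed.

**Lemma 13.** *Let $K=K^{(1)}$ or $K^{(2)}$, let $p\ge1$, and put $\varepsilon=2^{-p}$. For all sufficiently large $j$ there is a random vector $w\in\mathbb R^{D_j}$, with $\|W_jw\|_\infty\le6p\varepsilon$, such that*
$$\mathrm P\{U_jg+w\text{ is }p\text{-flat}\}\ge1-\varepsilon$$
*for every $g\in C(X)$ satisfying $\|P_jg-\bar g\mathbf 1\|_\infty\le\varepsilon$.*

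**Proof.** Flatness is unaffected by adding constants, so we may replace $U_jg$ by $v=W_j^{-1}(P_jg-\bar g\mathbf 1)$. For $K^{(1)}$ we have $\|v\|_\infty\le\varepsilon$. For $K^{(2)}$, (5.2) gives the stronger Euclidean bound $\|v\|_2\le\varepsilon$.

We take $w=3\varepsilon(\mathbf 1_{A^+}-\mathbf 1_{A^-})$, with disjoint random sets $A^\pm\subset D_j$. The entries of $v+w$ are at least $2\varepsilon$ on $A^+$, at most $-2\varepsilon$ on $A^-$, and in $[-\varepsilon,\varepsilon]$ elsewhere. Let $j$ be so large that $\kappa_j<4\varepsilon$. Then $v+w$ is $p$-flat provided that $|A^\pm|\ge p$, the $p$ largest entries of $v$ on $A^+$ differ by less than $\kappa_j/p$, and so do the $p$ smallest entries of $v$ on $A^-$.

*The kernel $K^{(2)}$.* Choose $A^\pm$ uniformly among disjoint pairs of $p$-element sets. Then $\|W_jw\|_\infty\le\|w\|_1=6p\varepsilon$. Since $\|v\|_2\le1$, at most $4p^2/\kappa_j^2=4p^2b_j/j^2$ entries of $v$ have absolute value at least $\kappa_j/(2p)$. The set $A^+\cup A^-$ avoids them with probability at least $1-8p^3/j^2$. This suffices for large $j$.

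*The kernel $K^{(1)}$.* Here $\|W_jw\|_\infty\le3\varepsilon$ for any choice of $A^\pm$. Fix an integer $R\ge\max\{2p,20/\varepsilon\}$ and let $q=\lfloor\log_Rb_j\rfloor$. Choose $i$ uniformly from $\{1,\dots,q-1\}$. Given $i$, assign the indices independently, each to $A^+$ with probability $R^{-i}$, to $A^-$ with probability $R^{-i}$, and otherwise to neither.

Order the entries as $v_{(1)}\ge v_{(2)}\ge\cdots$. The set $A^+$ meets the first $R^{i-1}$ positions with probability at most $1/R$. The number of its elements among the first $R^{i+1}$ positions has conditional mean $R$ and variance at most $R$. By Chebyshev's inequality, this number is less than $p$ with probability at most $4/R$. Outside these two events, the $p$ largest entries of $v$ on $A^+$ lie in
$$[v_{(R^{i+1})},\ v_{(R^{i-1})}].$$
The lengths of these intervals, summed over $i$, total at most $4\varepsilon$. By Markov's inequality, the chosen interval has length at least $\kappa_j/p$ with probability at most $4\varepsilon p/(\kappa_j(q-1))$. This tends to zero, because $\kappa_j\log b_j=nj\log4\to\infty$.

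The same argument applies to $A^-$. The total failure probability is at most $10/R+o(1)$, uniformly in $g$, and this is at most $\varepsilon$ for large $j$. ■

**Theorem 14.** *For every $n\ge1$ there are a compact set $X\subset\mathbb R^n$ and a marginal $\rho_X$ with support $X$ such that the following hold for the least square loss.*

(a) *There is a Mercer kernel with $\omega_K(\delta)=O((\log\frac1\delta)^{-a})$ for all $a<1$ such that, for every $\lambda>0$, the set of $f_\rho\in C(X)$ for which $f_\lambda$ does not exist is not shy.*

(b) *The same conclusion holds for a symmetric kernel which is of class $C^s$ for all $s<n/2$.*

(c) *There is a Mercer kernel of class $C^\infty$ such that, for all $f_\rho$ in a dense $G_\delta$ subset of $C(X)$, the function $f_\lambda$ exists only for those $\lambda$ for which it is zero.*

**Proof.** For (a) and (b) take $K^{(1)}$ and $K^{(2)}$ respectively. Let $\mu$ be any Borel probability measure on $C(X)$. By uniform continuity, $\|P_jg-\bar g\mathbf 1\|_\infty\to0$ for every $g\in C(X)$. So we can choose $j_1<j_2<\cdots$ such that Lemma 13 provides a random vector $w_p$ for the parameter $p$ at level $j_p$, and
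$$\mu\{g:\|P_{j_p}g-\bar g\mathbf 1\|_\infty>2^{-p}\}\le2^{-p}.$$
Take the $w_p$ independent and define the random function
$$F(x)=\sum_{p=1}^\infty(W_{j_p}w_p)(x_{j_p}).$$
The series converges uniformly, and $U_{j_p}F$ differs from $w_p$ by a constant vector.

If $g$ is drawn from $\mu$ independently of $F$, then $\mathrm P\{F+g\notin\mathcal B_p\}\le2^{1-p}$. The sets $\mathcal B_p$ decrease, so $F+g\in\mathcal B$ almost surely. By Fubini's theorem we can fix a realization $F$ with $\mu(\mathcal B-F)=1$.

Adding a constant to $F$ preserves this property. The function $L_K1$ is a positive constant. So after adding a large constant to $F$, we have $2\|L_K(F+g)\|_\infty>\lambda$ with $\mu$-probability greater than $1/2$. By Lemma 12, a translate of the nonexistence set contains a Borel set of positive $\mu$-measure. Since $\mu$ was arbitrary, the nonexistence set is not shy.

For (c) take $K^{(3)}$. Functions $f$ depending on finitely many coordinates are dense in $C(X)$. For such $f$ and large $j$, the vector $U_jf$ is constant. Let $w$ equal $1$ on one half of $D_j$ and $-1$ on the other half. For large $j$, the function $f(x)+\kappa_jw(x_j)$ belongs to $\mathcal B_p$ and is close to $f$.

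So each $\mathcal B_p$ is open and dense, and $\mathcal B$ is a dense $G_\delta$ set. For $f_\rho\in\mathcal B$, Lemma 12 excludes existence unless $\lambda\ge2\|L_Kf_\rho\|_\infty$. In that case $f_\lambda=0$ by Lemma 1. ■

**Remark 3.** Corollary 9 applies to $K^{(3)}$. For this kernel, $f_\lambda$ is a finite sum for almost every regression function, while for a generic one in the sense of Baire there is no nonzero $f_\lambda$ at all. In particular, Corollary 9 cannot be deduced from a nondegeneracy condition that holds on an open dense set.

## 6. Conclusions and discussions

The minimizer in the universal hypothesis $\mathcal F_K$ need not exist, but for almost every distribution it exists and has finitely many terms. It is enough that $K$ be the cross covariance of two continuous Gaussian processes. Positive semi-definiteness has a large effect on the regularity required. For Mercer kernels the critical modulus of continuity is $1/\log\frac1\delta$ in every dimension, while for general kernels the critical smoothness is $n/2$.

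The results have some limits. We have not settled the endpoints $a=1$ and $s=n/2$, and the examples of Theorem 14 live on a Cantor set rather than on a domain. Corollary 9 covers each fixed $\lambda$, and almost all $\lambda$ at once, but makes no claim about all $\lambda$ simultaneously. It supplies the finiteness assumed in convergence analyses such as [11], but not the nondegeneracy assumed there.

Classification remains open. Lemma 6 and Proposition 7 hold for every nonnegative continuous convex risk on $C(X)$, including that of the hinge loss. For that loss, however, $g$ acts as an offset in the decision function and does not correspond to a new distribution of binary labels. It would be interesting to know whether the regularized expected hinge risk has a finite minimizer for almost every conditional probability function.
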